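# B-PAIR: Optimal Posterior Contraction on Every Set of Coefficients in Bayesian Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Master predictors are identified from individual rows and entries of a $P\times Q$ coefficient matrix. The main theorem for B-MASTER (Das et al., 2024) asserts only a Frobenius-norm rate, $\sqrt{s\log(PQ)/N}$, for $s$ nonzero coefficients and $N$ samples. Existing entrywise and row-wise guarantees for sparse posteriors require nearly uncorrelated predictors or strong signals.

**Results:** We show that the B-MASTER posterior can be inconsistent under the assumptions of that theorem, and we prove a stronger theorem for a new prior, B-PAIR. Its posterior attains the minimax two-level sparse rate in Frobenius norm. It also contracts on all $2^{PQ}$ sets of coefficients simultaneously, at radii matched by lower bounds. The result covers every well-conditioned design, and correlated Gaussian designs with $P\gg N$. Signal sizes and the unknown error variances are unrestricted, and $s$ and $Q$ may both exceed $N$. In contrast, any design-free Gaussian scale mixture that contracts well in Frobenius norm loses a factor $\sqrt s$ entrywise.

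**Supplementary information:** All proofs follow the references.

## 1 Introduction

Microbiome–metabolome studies regress many metabolites on many correlated microbial abundances. Their conclusions concern small parts of the coefficient matrix, such as one genus–metabolite edge, one genus, or a few genera acting on a panel of metabolites. These parts are usually chosen after the model has been fitted. A bound on the total error says little about them, since the whole error could lie in the part being reported.

Das et al. (2024) proposed B-MASTER for this setting, using a combined $\ell_1$–$\ell_2$ shrinkage prior. Their Theorem 1 states that, for every fixed $M>0$,
$$\Pi\big(\|B-B_0\|_F>M\delta_N\mid Y\big)\to0,\qquad \delta_N=\sqrt{s\log(PQ)/N}. \tag{1}$$
It assumes (A1) a Gram matrix with bounded norm whose eigenvalues are bounded below on supports of size $s+s'$, for some $s'=o(N)$; (A2) $s\log(PQ)=o(N)$; and (A3) independent errors with variances bounded above and below. Laplace-type priors are known to contract suboptimally (Castillo et al., 2015; Bhattacharya et al., 2016). Proposition 1 below shows that (1) is in fact false for B-MASTER, however large $M$ is. An improvement must therefore change the prior.

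Frobenius rates are well understood for other priors. Ning et al. (2020) and Shen and Deshpande (2022) treat multivariate spike-and-slab priors with an unknown covariance matrix, under conditions that keep $Q$ below $N$. Gao et al. (2020) obtain minimax rates for general structured linear models with a known noise level. The minimax rate under joint row and entry sparsity is studied by Cai et al. (2022) and Zhang et al. (2023).

Less is known about finer losses. The closest results are the maximum-norm theorem of Castillo et al. (2015) and the entrywise and row-wise theorems of Gao et al. (2020). Like the group Lasso bounds of Lounici et al. (2011), these require mutual coherence: all correlations between predictors must be at most of the order of the reciprocal sparsity. Castillo et al. (2015, Example 8) note that this excludes correlations $\varrho^{|i-j|}$, which are the ones simulated by Das et al. (2024). Yang (2019) tailors a prior to one prespecified coordinate, and Chen et al. (2025) correct posterior draws after sampling. For point estimators, correlation is handled by a debiasing step (Zhang and Zhang, 2014; van de Geer et al., 2014), which can be followed by thresholding (Javanmard and Montanari, 2018).

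We place the debiasing directions inside a sparse prior and let the posterior decide where to use them. We call the method *Bayesian regression with PAIRed directions* (B-PAIR). We prove that:

1. it attains the minimax Frobenius rate with no bounds on the variances and with a sparsity condition on each response separately;
2. the same posterior contracts on every set of coefficients at once, without mutual coherence or minimum signal assumptions;
3. the resulting radii are optimal, including in all entrywise and row-wise $\ell_u$ norms with $2\le u\le\infty$;
4. standard design-free priors, including the horseshoe and the usual spike-and-slab priors, cannot achieve both 1 and 2.

Items 2–4 are the main contribution. The Frobenius rate in item 1 is the known minimax rate, obtained here under weaker conditions than (A2) and (A3).

Section 2 defines the prior, Section 3 states the results, and Section 4 discusses their scope. Supplement S1 derives the posterior, and Supplement S2 contains the proofs.

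## 2 B-PAIR

### 2.1 Model

Let $X\in\mathbb R^{N\times P}$ be a fixed design and put $G=X^\top X/N$. The columns of $Y$ are
$$y_q=X\beta_{0q}+\sigma_{0q}\varepsilon_q,\qquad \varepsilon_q\overset{\text{iid}}{\sim}N_N(0,I),\qquad q=1,\dots,Q.$$
The matrix $B_0=(\beta_{01},\dots,\beta_{0Q})$ and the scales $\sigma_{0q}>0$ are unknown. We measure error by
$$\Delta=(B-B_0)\,\mathrm{diag}(\sigma_{01}^{-1},\dots,\sigma_{0Q}^{-1}).$$

A *pattern* is a set $T\subseteq[P]\times[Q]$. Write $T_q=\{p:(p,q)\in T\}$, and let $\Delta_T$ be the restriction of $\Delta$ to $T$. If $T$ meets $r(T)$ rows and has $d_p$ entries in row $p$, its complexity is
$$H(T)=|T|+r(T)\log\frac{eP}{r(T)}+\sum_{p=1}^P d_p\log\frac{eQ}{d_p}, \tag{2}$$
with $0\log(1/0)=0$. A single edge has complexity $L=3+\log(PQ)$. A full row has complexity $2Q+\log(eP)$, so master predictors are cheap per edge.

Throughout, $S_0$ is a nonempty pattern containing the support of $B_0$, usually the support itself. We put $s=|S_0|$, $r=r(S_0)$ and $k=\max_q|S_{0q}|$.

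### 2.2 Prior Formulation and Gibbs Sampling

Fix a $P\times P$ matrix $V=(v_1,\dots,v_P)$ that does not depend on $Y$. It serves as an exact or approximate inverse of $G$. For $J\subseteq[P]$, let
$$\mathcal E_J=\mathrm{span}\{e_p,v_p:p\in J\}.$$
Selecting predictor $p$ thus frees two directions. The coordinate direction $e_p$ fits its signal. The direction $v_p$ removes the bias that omitted weak predictors leave in coordinate $p$.

The hyperparameters are an integer cap $K$, a penalty $\lambda$, and $\alpha\in\{1,\tfrac12\}$. The prior has three parts.

- The pattern $S$ has mass proportional to $e^{-\lambda H(S)}$ on $\mathcal S_K=\{S:\max_q|S_q|\le K\}$.
- The variances have independent densities proportional to $(\sigma_q^2)^{(1-\alpha)N/2-1}$.
- Given these, $\beta_q$ is flat on $\mathcal E_{S_q}$. The normalization is such that $X\beta_q$ has measure $(2\pi\sigma_q^2)^{-m_q/2}$ times Lebesgue measure on $X\mathcal E_{S_q}$, where $m_q=\dim\mathcal E_{S_q}$.

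The first part is a complexity prior in the tradition of Birgé and Massart (2001), Castillo et al. (2015) and Gao et al. (2020). The choice $\alpha=1$ is the Jeffreys variance prior used by B-MASTER. The choice $\alpha=\frac12$ roughly doubles the fitted variances and plays the role of likelihood tempering (Martin et al., 2017). We use it only to avoid a logarithmic factor when $P\gg K$.

Let $A_J$ be the orthogonal projection onto $X\mathcal E_J$, and let $R_q(J)=\|(I-A_J)y_q\|^2$. Then
$$\Pi(S\mid Y)\propto e^{-\lambda H(S)}\prod_{q=1}^Q R_q(S_q)^{-\alpha N/2}. \tag{3}$$
A collapsed Gibbs sampler proceeds as follows.

- Update each indicator $1\{(p,q)\in S\}$ from the Bernoulli conditional given by (3).
- Draw each $\sigma_q^2$ from an inverse-Gamma distribution.
- Draw each $\beta_q$ from a normal distribution on $\mathcal E_{S_q}$.

## 3 Theoretical properties

We first record why a new prior is needed. For $Q=1$, the prior in assumption (A5) of Das et al. (2024) makes the coefficients conditionally independent Laplace variables with rate $\lambda_1/(2\sigma^2)+\lambda_2/(\sqrt2\sigma)$. The parameters $\lambda_1^2$ and $\lambda_2^2$ have fixed Gamma priors, and $\pi(\sigma^2)\propto\sigma^{-2}$.

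**Proposition 1 (Inconsistency of B-MASTER).** *Let $Q=1$, $N=2P\to\infty$, $G=I$, $B_0=e_1$ and $\sigma_{01}=1$, so that (A1)–(A3) hold. There is a fixed $\epsilon>0$ for which the B-MASTER posterior satisfies $\Pi(\|B-B_0\|_F\le\epsilon\mid Y)\to0$ in probability.*

For B-PAIR, put $b=\log(e+P/K)$ and consider the following conditions.

**(C1) Restricted eigenvalue.** For some $\kappa>0$, we have $a^\top Ga\ge\kappa\|a\|^2$ whenever $a\in\mathcal E_J$ and $|J|\le2K$.

**(C2) Sparsity per response.** $k\le K$ and $Kb+\lambda kL\le N/240$.

**(C3) Room under the cap.** At least one of the following holds:

- (a) $16H(S_0)\le K$;
- (b) $16kL\le K$ and $\lambda\ge416\,b$;
- (c) $16kL\le K$, $\lambda\ge64$ and $\alpha=\frac12$.

The quality of $V$ is measured by
$$\nu=\max_{|J|\le K}\|V_J^\top GV_J\|_{\rm op},\qquad \rho=\max_{|J|\le2K}\ \sup_{0\ne a\in\mathcal E_J}\frac{\|(V^\top G-I)a\|_\infty}{\|a\|},$$
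where $V_J$ consists of the columns indexed by $J$.

**Theorem 1 (Posterior contraction on every set of coefficients).** *Assume (C1), (C2) and $\lambda\ge20$. With expected posterior probability at least $1-1/(PQ)$,*
$$N\|\Delta\|_F^2\le\frac{100\lambda}{\kappa}H(S_0),\qquad \frac12\le\frac{\sigma_q^2}{\sigma_{0q}^2}\le9\quad\text{for all }q. \tag{4}$$
*If (C3) also holds, the same probability bound applies to the event that (4) holds and, simultaneously for all $T\subseteq[P]\times[Q]$,*
$$N\|\Delta_T\|_F^2\le100\lambda\Big\{\Big(\nu+\frac1\kappa\Big)H(T)+\frac{K\rho^2}{\kappa}|T|\Big\}. \tag{5}$$

To compare with (1), assume (A1)–(A3) with $s'\ge s$ and $PQ\to\infty$. Take $V=I$, $\alpha=1$, $\lambda=20$, and any $K$ with $k\le K\le(s+s')/2$ and $Kb=o(N)$. Then (4) gives (1) for large $M$, because
$$H(S_0)\le s+r\log\frac{eP}{r}+s\log\frac{erQ}{s}\le s\Big(3+\log\frac{PQ}{s}\Big).$$
If each active predictor affects a fixed fraction of the responses and $Q\ge\log P$, then $H(S_0)\asymp s$. In that case the logarithm in $\delta_N$ disappears, and (1) holds for every fixed $M$.

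For the following designs, the last term of (5) is absorbed by the first.

**Corollary 1 (Correlated designs).** *There is an absolute constant $c>0$ for which the following holds. Consider either of two settings.*

*(i) $\lambda_{\min}(G)\ge\kappa>0$ and $kL\le cN$. Take $V=G^{-1}$, $K=\lfloor N/5000\rfloor$, $\lambda=4160$ and the Jeffreys prior $\alpha=1$.*

*(ii) The rows of $X$ are independent $N_P(0,\Gamma)$ vectors, independent of the errors, and the spectrum of $\Gamma$ lies in $[1/\gamma,\gamma]$. Take $K=\lfloor c\sqrt{N/\log(eP)}\rfloor$, $\lambda=64$ and $\alpha=\frac12$, and assume $16kL\le K$. With probability at least $1-1/P$ over $X$, the matrix $V=\Gamma^{-1}$ satisfies (C1) with $\kappa=1/(2\gamma)$, and has $\nu\le2\gamma$ and $K\rho^2\le\gamma^2$. Take any $V$ with these properties.*

*Then, for a constant $M$ depending only on $\kappa$ or $\gamma$, with expected posterior probability at least $1-1/(PQ)$, both (4) and the following hold:*
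$$N\|\Delta_T\|_F^2\le M\min\{H(T),H(S_0)\}\qquad\text{for all }T\subseteq[P]\times[Q]. \tag{6}$$

Neither prior uses $s$, $r$, $k$ or the variances. The requirements on $V$ in (ii) can be checked from $X$, so $\Gamma$ need not be known. Because (6) is simultaneous, $T$ may be chosen after seeing the data.

Let $\|\Delta\|_u$ be the entrywise $\ell_u$ norm. Let $\|\Delta\|_{2,u}$ be the $\ell_u$ norm of the vector of Euclidean row norms.

**Corollary 2 (Entries, rows and selection).** *For every $2\le u<\infty$, inequality (6) implies*
$$\|\Delta\|_u\le C_us^{1/u}\sqrt{\frac{M\log(ePQ/s)}N},\qquad \|\Delta\|_\infty\le\sqrt{\frac{ML}N},$$
$$\|\Delta\|_{2,u}\le C_ur^{1/u}\sqrt{\frac{M\{Q+\log(eP/r)\}}N},\qquad \|\Delta\|_{2,\infty}\le\sqrt{\frac{M\{2Q+\log(eP)\}}N}.$$
*In the settings of Corollary 1, define*
$$\widehat S=\{(p,q):\Pi(N\beta_{pq}^2>2ML\sigma_q^2\mid Y)>1/2\}.$$
*With probability at least $1-2/(PQ)$, the set $\widehat S$ contains no null edge and contains every edge with $|\beta_{0,pq}|\ge6\sigma_{0q}\sqrt{ML/N}$.*

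Weak edges may be present without affecting this selection guarantee. If there are none, the support and the set of master predictors are recovered exactly.

For the lower bounds, write $T'\sim T$ when the two patterns have the same multiset of row degrees. Such patterns have equal complexity.

**Theorem 2 (Optimality).** *Suppose $\max_pG_{pp}\le\bar\kappa$ and all $\sigma_{0q}=1$. Let $\Delta=\widetilde B-B_0$, where $\widetilde B$ is any randomized estimator, such as a draw from any posterior. There is an absolute $c>0$ such that, in each case below, some $B_0$ of the stated form makes the inequality hold with probability at least $1/14$. Here $2\le u\le\infty$.*

*(a) For a nonempty pattern $T$, with $\mathrm{supp}(B_0)\sim T$:*
$$\max_{T'\sim T}N\|\Delta_{T'}\|_F^2\ge cH(T)/\bar\kappa.$$

*(b) For $1\le s\le PQ$, with at most $s$ nonzero entries and at most $\lceil s/Q\rceil$ per column:*
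$$\|\Delta\|_u\ge cs^{1/u}\sqrt{\log(ePQ/s)/(\bar\kappa N)}.$$

*(c) For $1\le r\le P$, with $r$ nonzero rows:*
$$\|\Delta\|_{2,u}\ge cr^{1/u}\sqrt{\{Q+\log(eP/r)\}/(\bar\kappa N)}.$$

These matrices have at most $r(T)$, $\lceil s/Q\rceil$ and $r$ nonzero entries per column, respectively. Whenever Corollary 1 permits those values of $k$, the upper and lower bounds agree up to constants. For the two maximum norms, take $s=1$ and $r=1$.

The next theorem shows that (6) cannot be obtained by a sharper analysis of the usual priors.

**Theorem 3 (Design-free shrinkage priors lose a factor $\sqrt s$).** *Let $Q=1$, $N=P\to\infty$ and $2\le s\le P^{1/4}$, and let the error variance be known to equal one. Consider proper priors, not depending on $X$, under which the coefficients are independent centered normals given a random vector of variances in $[0,\infty)^P$. Suppose that for $X=\sqrt N I$ and $B_0=0$,*
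$$\mathbb E\,\Pi(N\|B\|_F^2>P^{2/5}\mid Y)\to0.$$
*Then there are designs with the spectrum of $G$ in $[1/3,3]$, and $s$-sparse $B_0$, for which*
$$\mathbb E\,\Pi\Big(\|B-B_0\|_\infty^2\ge\frac{s\log P}{512N}\ \Big|\ Y\Big)\to1.$$

The hypothesis is far weaker than contraction at rate $\delta_N$. The class includes the horseshoe, the spike-and-slab Lasso, and point-mass mixtures with independent normal, Laplace or Cauchy slabs, under arbitrary proper hyperpriors. On the same designs, B-PAIR has entrywise error $O(\sqrt{\log P/N})$.

Finally, when $P>N$, some condition beyond restricted eigenvalues is needed for (6).

**Proposition 2 (The term involving $\rho$ cannot be dropped).** *Let $Q=1$, $\sigma_{01}=1$ and $X=[\mathbf 1_N,\sqrt NI_N]$. This design satisfies (A1). Nevertheless, for every randomized estimator there is a $B_0$ with $s\le2N^{3/4}$ such that $\sqrt N\|\Delta\|_\infty\ge N^{1/12}/2$ with probability at least $1/2-o(1)$.*

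**Remark 1 (Proper priors).** Restricting the prior to $\max|\beta_{pq}|\le W$ and $W^{-1}\le\sigma_q\le W$ makes it proper. If this box contains the set (4), conditioning on it can only increase the posterior probability of (4) and its subsets. Theorem 1 then holds with radii that do not depend on $W$.

**Remark 2 (Correlated errors).** Suppose the error rows are independent and identically distributed Gaussian vectors whose correlation matrix has operator norm $\tau$. Theorem 1 remains true for the same posterior if $\lambda\ge20\tau$ and option (C3)(c) is excluded.

## 4 Discussion

B-PAIR attains the rate claimed for B-MASTER, sharpens it to the minimax rate, and controls where the error can lie. Its posterior is accurate on a set $T$ because adding $T$ to the model costs at most $\lambda H(T)$. With paired directions, any larger error on $T$ would yield a likelihood gain exceeding that cost.

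The results have limits. The numerical constants are conservative and are not tuning advice. We prove no mixing bound for the sampler and report no experiments. In Corollary 1(ii) with unknown $\Gamma$, we give no fast algorithm for finding $V$. That case also needs $kL\lesssim\sqrt{N/\log(eP)}$, which for $\Gamma=I$ is narrower by a logarithmic factor than the range in Castillo et al. (2015). For well-conditioned $G$, the only sparsity requirement is $kL\lesssim N$.

---

# Supplementary Material

## Notation

| Symbol | Description |
|---|---|
| $H_0$ | $H(S_0)$ |
| $\widehat\beta_q(J)$ | Least squares fit of $y_q$ over $\mathcal E_J$ |
| $\chi_q(J)$ | $\lVert A_J\varepsilon_q\rVert^2$, chi-squared with at most $2\lvert J\rvert$ degrees of freedom |
| $g_q(J)$ | $R_q(J)-R_q(J\cup S_{0q})$ |
| $c,C$ | Positive constants that may change between occurrences |

We use two standard facts, valid for real $m>0$:
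$$\mathbb Ee^{t\chi^2_m}=(1-2t)^{-m/2}\quad(t<\tfrac12),\qquad \mathbb P(|\chi_m^2/m-1|>x)\le2e^{-mx^2/8}\quad(0<x<1).$$

## S1 Full Posterior and Gibbs Sampling

By (C1), $X$ is injective on $\mathcal E_{S_q}$, so the prior is well defined. Since $m_q\le2K<N$, we have $R_q(S_q)>0$ almost surely. Integrating the likelihood against the flat measure for $\beta_q$ gives
$$(2\pi\sigma_q^2)^{-N/2}\exp\{-R_q(S_q)/(2\sigma_q^2)\}.$$
Integrating next over $\sigma_q^2$ gives (3) and shows that the posterior is proper.

Given $S$, the responses are independent under the posterior. If the columns of $O_q$ form an orthonormal basis of $\mathcal E_{S_q}$, then
$$\frac{R_q(S_q)}{\sigma_q^2}\ \Big|\ S,Y\sim\chi^2_{\alpha N},\qquad \beta_q\mid S,\sigma_q,Y\sim N\big(\widehat\beta_q(S_q),\ \sigma_q^2O_q(O_q^\top X^\top XO_q)^{-1}O_q^\top\big). \tag{S1}$$
This covariance matrix has rank at most $2|S_q|$ and operator norm at most $\sigma_q^2/(\kappa N)$.

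Rescaling $y_q$ leaves (3) unchanged and rescales $(\beta_q,\sigma_q)$ in (S1). We therefore take $\sigma_{0q}=1$ in the proof of Theorem 1.

## S2 Theoretical results and proofs

**Lemma S1 (Properties of the complexity).**

*(a) $H$ is nondecreasing and subadditive. For $T\ne\emptyset$,*
$$\max\{|T|,L\}\le H(T)\le|T|\{3+\log(PQ/|T|)\}\le|T|L.$$

*(b) $\sum_{T\ne\emptyset}e^{-H(T)}\le2$, and hence $\sum_{T\neq\emptyset}e^{-2H(T)}\le2e^{-L}$.*

*(c) Let $U\in\mathcal S_K$ have $U_q=\emptyset$, and put $I_U(J)=H(U\cup(J\times\{q\}))-H(U)$. Then $I_U(J)\ge|J|$ and $\sum_{|J|\le K}e^{-I_U(J)}\le e^K$.*

*Proof.* (a) The function $x\log(en/x)$ is concave and increasing on $[0,n]$ and vanishes at zero. This gives monotonicity, subadditivity and the lower bound. Write $t=|T|$ and $j=r(T)\le t$. Jensen's inequality bounds the last sum in (2) by $t\log(ejQ/t)$, and $j\log(eP/j)\le t\log(eP/j)$. Adding these gives the upper bound.

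(b) Since $\binom nj\le(en/j)^j$, the sum is at most
$$\sum_{j\ge1}\Big(\sum_{d\ge1}e^{-d}\Big)^j=\frac1{e-2}<2.$$

(c) The first claim follows from the term $|T|$ in (2). For the second, we bound the increment row by row using concavity.

A row of $U$ with degree $d_p\ge1$ contributes at least $1+\log\{Q/(d_p+1)\}$. For such a row put $w_p=2d_p/(eQ)$.

The enlarged pattern meets at most $KQ$ rows. Hence a new row contributes at least $1+\log(eQ)+\log\{P/(KQ)\}$. For such a row put $w_p=K/(e^2P)$.

Then $e^{-I_U(J)}\le\prod_{p\in J}w_p$. Since $\sum_pd_p\le KQ$, we have $\sum_pw_p\le2K/e+K/e^2\le K$. The required sum is at most $\prod_p(1+w_p)\le e^K$. ∎

**Lemma S2 (Noise bounds).** *Under (C2) and $\lambda\ge20$, there is an event $\Omega$ of probability at least $1-5e^{-L}$ on which:*

*(a) $\sum_q\chi_q(T_q)\le\frac35\lambda H(T)$ for every pattern $T$;*

*(b) $\chi_q(J)\le24Kb+8L\le N/10$ for every $q$ and every $|J|\le2K$;*

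*(c) $0.9N\le\|\varepsilon_q\|^2\le1.1N$ for every $q$.*

*Proof.* The sum in (a) is chi-squared with at most $2|T|$ degrees of freedom. By the exponential Markov inequality with $t=1/4$, it exceeds $12H(T)$ with probability at most $2^{|T|}e^{-3H(T)}\le e^{-2H(T)}$. Since $12\le\frac35\lambda$, Lemma S1(b) bounds the failure probability of (a) by $2e^{-L}$.

There are at most $e^{4Kb}$ sets with $|J|\le2K$. Thus the first inequality of (b) fails with probability at most
$$Qe^{4Kb}\,2^{2K}e^{-6Kb-2L}\le e^{-L}.$$
The second inequality follows from (C2).

Finally, (C2) gives $L\le N/4800$. So (c) fails with probability at most $2Qe^{-N/800}\le2e^{-L}$. ∎

**Lemma S3 (One response).** *On $\Omega$, let $|J|\le K$ and $J'=J\cup S_{0q}$. Then $0.8N\le R_q(J')\le1.1N$, and*
$$\|X(\widehat\beta_q(J)-\beta_{0q})\|^2\le2g_q(J)+2\chi_q(J'), \tag{S2}$$
$$\Lambda_q(J):=\Big\{\frac{R_q(S_{0q})}{R_q(J)}\Big\}^{\alpha N/2}\le\exp\Big\{\frac{5\alpha}8\chi_q(J')-\frac{\min(g_q(J),N)}8\Big\}. \tag{S3}$$

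*Proof.* Since $\beta_{0q}\in\mathcal E_{J'}$, we have $R_q(J')=\|\varepsilon_q\|^2-\chi_q(J')$. This gives the stated range.

Next, $g_q(J)=\|(A_{J'}-A_J)y_q\|^2$ and
$$A_Jy_q-X\beta_{0q}=A_{J'}\varepsilon_q-(A_{J'}-A_J)y_q,$$
which gives (S2).

Finally, $R_q(S_{0q})\le\|\varepsilon_q\|^2=R_q(J')+\chi_q(J')$. Therefore
$$\log\Lambda_q(J)\le\frac{\alpha N}2\cdot\frac{\chi_q(J')}{0.8N}-\frac N4\log\Big(1+\frac{g_q(J)}{1.1N}\Big).$$
The inequality $\log(1+x/1.1)\ge\min(x,1)/2$ for $x\ge0$ gives (S3). ∎

### S2.1 Main contraction theorem

*Proof of Theorem 1.* We work on $\Omega$. Write $\widehat\delta_q=\widehat\beta_q(S_q)-\beta_{0q}$ and $\widehat\Delta=(\widehat\delta_1,\dots,\widehat\delta_Q)$. Several steps compare a pattern with a modified pattern of larger posterior mass. Hoffmann et al. (2015) use comparisons of this kind for maximum-norm rates in the white noise model.

**Step 1: No response is badly fitted.** Let $S'$ be obtained from $S$ by replacing $S_q$ with $S_{0q}$. Lemma S1(a) gives $H(S')\le H(S)+kL$, so
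$$\Pi(S\mid Y)\le e^{\lambda kL}\Lambda_q(S_q)\,\Pi(S'\mid Y).$$
For a fixed value of $S_q$, the map $S\mapsto S'$ is injective. Summing over these values and using (S3),
$$\Pi(g_q(S_q)>N\mid Y)\le\exp(4Kb+\lambda kL+N/16-N/8)\le e^{-2L}.$$
Hence the set $\mathcal G=\{S\in\mathcal S_K:g_q(S_q)\le N\text{ for all }q\}$ has posterior mass at least $1-e^{-L}$. On $\mathcal G$,
$$0.8N\le R_q(S_q)\le2.1N\quad\text{for all }q. \tag{S4}$$

**Step 2: Total error of the fitted values.** Put $g(S)=\sum_qg_q(S_q)$. By Lemma S2(a) and subadditivity,
$$\sum_q\chi_q(S_q\cup S_{0q})\le\tfrac35\lambda\{H(S)+H_0\}.$$
For $S\in\mathcal G$, inequality (S3) then gives
$$\Pi(S\mid Y)\le\frac{\Pi(S\mid Y)}{\Pi(S_0\mid Y)}\le\exp\Big\{-\frac58\lambda H(S)+\frac{11}8\lambda H_0-\frac{g(S)}8\Big\}.$$
We have $\frac58\lambda\ge\frac12\lambda+1$ and $\sum_Se^{-H(S)}\le3$. Thus the patterns in $\mathcal G$ with $\frac12\lambda H(S)+\frac18g(S)>2\lambda H_0$ have total mass at most $3e^{-5\lambda H_0/8}\le3e^{-L}$.

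For the remaining patterns in $\mathcal G$, (S2) and (C1) give
$$|S|\le H(S)\le4H_0,\qquad \kappa N\|\widehat\Delta\|_F^2\le32\lambda H_0+6\lambda H_0=38\lambda H_0. \tag{S5}$$

**Step 3: Fluctuation around the fitted values.** Condition on a pattern satisfying (S4) and (S5). By (S1), all the ratios $R_q(S_q)/\sigma_q^2$ lie in $[N/4,3N/2]$, except with probability at most $2Qe^{-N/64}\le2e^{-L}$. In that case $\frac12\le\sigma_q^2\le9$ for all $q$.

Condition also on such variances. The matrix $Z=\Delta-\widehat\Delta$ is centered Gaussian. Its covariance has norm at most $9/(\kappa N)$ and rank at most $8H_0$.

Therefore $\kappa N\|Z\|_F^2/9$ exceeds $16H_0$ with probability at most $(2/e)^{4H_0}\le e^{-L}$. Likewise, $\kappa N\|Z_T\|_F^2/9$ is stochastically dominated by $\chi^2_{|T|}$, so the union bound from Lemma S2(a) applies. Outside probability $3e^{-L}$,
$$\kappa N\|Z\|_F^2\le144H_0,\qquad \kappa N\|Z_T\|_F^2\le108H(T)\quad\text{for all }T. \tag{S6}$$
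Combining (S5) and (S6) gives $\kappa N\|\Delta\|_F^2\le(76\lambda+288)H_0\le100\lambda H_0$. This proves (4).

**Step 4: Every response stays below the cap.** Assume (C3). We show that, outside a further expected posterior probability $e^{-L}$,
$$|S_q|\le K/2,\qquad \kappa N\|\widehat\delta_q\|^2\le8\lambda K\quad\text{for all }q. \tag{S7}$$
Under (C3)(a), this follows from (S5).

In the other two cases, fix $q$, write $J'=J\cup S_{0q}$, and define
$$F(J)=\frac\lambda2|J|+\frac{g_q(J)+\chi_q(J')}{16},\qquad \mathcal B_q=\Big\{J:|J|\le K,\ g_q(J)\le N,\ F(J)>\frac{\lambda K}4\Big\}.$$
If $S\in\mathcal G$ and $S_q\notin\mathcal B_q$, then (S7) holds for this $q$, by (S2) and (C1).

We now leave out response $q$. On patterns $U\in\mathcal S_K$ with $U_q=\emptyset$, define the probability distribution
$$\varpi(U)\propto e^{-\lambda H(U)}\prod_{q'\ne q}R_{q'}(U_{q'})^{-\alpha N/2},$$
and put $\omega(J)=\sum_U\varpi(U)e^{-\lambda I_U(J)}$. These weights do not depend on $y_q$. Lemma S1(c) gives
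$$\sum_{|J|\le K}\omega(J)e^{\lambda|J|/2}\le e^K. \tag{S8}$$

In the normalizing sum of (3), keep only the patterns whose $q$th column is $S_{0q}$, and use $I_U(S_{0q})\le kL$. This gives the first inequality below. The second uses (S3) and $1\le e^{F(J)-\lambda K/4}$ on $\mathcal B_q$:
$$\begin{aligned}\Pi(S_q\in\mathcal B_q\mid Y)&\le e^{\lambda kL}\sum_{J\in\mathcal B_q}\omega(J)\Lambda_q(J)\\&\le e^{\lambda kL-\lambda K/4}\sum_{|J|\le K}\omega(J)e^{\lambda|J|/2}\exp\Big\{\Big(\frac{5\alpha}8+\frac1{16}\Big)\chi_q(J')\Big\}.\end{aligned}$$

Under (C3)(b), Lemma S2(b) and $16L\le K$ bound the last exponential by $e^{hK}$ on $\Omega$, with $h=25b$.

Under (C3)(c), that exponential equals $e^{3\chi_q(J')/8}$. It is independent of $\omega$, and its unconditional expectation is at most $2^{4K}\le e^{hK}$, with $h=3$.

In both cases $1+h\le\lambda/16$ and $kL\le K/16$. By (S8),
$$\mathbb E\big[1_\Omega\,\Pi(S_q\in\mathcal B_q\mid Y)\big]\le e^{\lambda K/16-\lambda K/4+(1+h)K}\le e^{-\lambda K/8}\le e^{-2L}.$$
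Summing over $q$ proves the claim.

**Step 5: No enlargement improves the fit by much.** Call a pattern *narrow* if each of its columns has at most $K/2$ entries. For narrow $S\in\mathcal G$ and narrow $T$, the union $S\cup T$ belongs to $\mathcal S_K$. Put
$$D(S,T)=\sum_q\{R_q(S_q)-R_q(S_q\cup T_q)\}.$$
By (3), subadditivity, (S4) and $1-x\le e^{-x}$,
$$\frac{\Pi(S\mid Y)}{\Pi(S\cup T\mid Y)}\le\exp\{\lambda H(T)-D(S,T)/9\}.$$
For fixed $T$, the map $S\mapsto S\cup T$ is at most $2^{|T|}$-to-one. So the narrow $S\in\mathcal G$ with $D(S,T)>9(\lambda+3)H(T)$ have total mass at most $2^{|T|}e^{-3H(T)}\le e^{-2H(T)}$.

Summing over nonempty $T$, we conclude that outside a further mass $2e^{-L}$,
$$D(S,T)\le11\lambda H(T)\quad\text{for all narrow }T. \tag{S9}$$

**Step 6: From residuals to coefficients.** The residual of response $q$ is $\widehat\varepsilon_q=\varepsilon_q-X\widehat\delta_q$. It satisfies
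$$\|A_{T_q}\widehat\varepsilon_q\|^2\le\|A_{S_q\cup T_q}\widehat\varepsilon_q\|^2=R_q(S_q)-R_q(S_q\cup T_q).$$
For narrow $T$, (S9) and Lemma S2(a) therefore give
$$\sum_q\|A_{T_q}X\widehat\delta_q\|^2\le2D(S,T)+2\sum_q\chi_q(T_q)\le24\lambda H(T).$$

The paired directions are used here. The columns of $XV_{T_q}$ lie in the range of $A_{T_q}$, so
$$\|(V^\top G\widehat\delta_q)_{T_q}\|=\frac1N\|(XV_{T_q})^\top A_{T_q}X\widehat\delta_q\|\le\sqrt{\frac\nu N}\,\|A_{T_q}X\widehat\delta_q\|.$$
Since $\widehat\delta_q\in\mathcal E_{S_q\cup S_{0q}}$, each coordinate of $V^\top G\widehat\delta_q-\widehat\delta_q$ is at most $\rho\|\widehat\delta_q\|$ in absolute value. Using (S7), we obtain for narrow $T$
$$N\|\widehat\Delta_T\|_F^2\le48\lambda\nu H(T)+16\lambda K\rho^2|T|/\kappa.$$

For a general $T$, apply this bound to the part of $T$ in columns with $|T_q|\le K/2$. In each remaining column, (S7) gives $N\|\widehat\delta_q\|^2\le16\lambda|T_q|/\kappa$. Adding the fluctuation bound (S6),
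$$N\|\Delta_T\|_F^2\le96\lambda\nu H(T)+\frac{32\lambda(1+K\rho^2)}\kappa|T|+\frac{216}\kappa H(T).$$
This implies (5), because $|T|\le H(T)$ and $\lambda\ge20$.

The exceptional probabilities in Lemma S2 and Steps 1–5 total $(5+1+3+5+1+2)e^{-L}=17e^{-3}/(PQ)<1/(PQ)$. ∎

*Proof of Remark 2.* With correlated errors, the sum in Lemma S2(a) is stochastically dominated by $\tau\chi^2_{2|T|}$, and $12\tau\le\frac35\lambda$. So that lemma still holds. The only other use of independent error columns was in Step 4 under (C3)(c). ∎

### S2.2 Designs, norms and selection

*Proof of Corollary 1.* (i) Here $P\le N$, $\rho=0$ and $\nu\le1/\kappa$. For small $c$, the condition $kL\le cN$ forces $N\ge5000$. Hence $K\ge N/10^4$, $b\le10$ and $Kb\le N/500$. Conditions (C2) and (C3)(b) follow when $c$ is small enough.

(ii) The singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

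Take $V=\Gamma^{-1}$. Apply this bound to $X\Gamma^{-1/2}$ on each subspace $\Gamma^{1/2}\mathcal E_J$ with $|J|\le2K+1$. There are at most $(eP)^{2K+1}$ such subspaces, each of dimension at most $4K+2$. Choose $x^2=4(K+1)\log(eP)$. With probability at least $1-1/P$, for all these $J$ and all $a,a'\in\mathcal E_J$,
$$|a^\top(G-\Gamma)a'|\le\epsilon\|\Gamma^{1/2}a\|\,\|\Gamma^{1/2}a'\|,\qquad \epsilon=C\sqrt{K\log(eP)/N}.$$
For small $c$ we have $\epsilon\le K^{-1/2}\le1/2$. Taking $a'=a$ gives the bounds on $\kappa$ and $\nu$. Taking $a'=v_p$, and using $v_p^\top\Gamma a=a_p$, gives $\rho\le\gamma\epsilon$.

Condition (C3)(c) holds by assumption. Condition (C2) follows from $K\log(eP)\le c^2N$ and $\lambda kL\le4K$.

In both settings, (6) follows from (4), (5) and $|T|\le H(T)$. ∎

*Proof of Corollary 2.* Suppose $x_1\ge x_2\ge\dots\ge0$ and $a\ge1$ satisfy $\sum_jx_j\le ma$, and $x_j\le a+\log(m/j)$ for $j\le m$. Then
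$$\sum_jx_j^{u/2}\le m\int_0^1\{a+\log(1/t)\}^{u/2}\,dt+a^{u/2-1}\,ma\le C_u\,ma^{u/2}.$$

First let $x_j$ be $N/M$ times the $j$th largest squared entry of $\Delta$. Applying (6) to the $j$ largest entries and to the whole matrix verifies these conditions with $m=s$ and $a=3+\log(PQ/s)$.

Next let $x_j$ be $N/M$ times the $j$th largest squared row norm. A union of $j$ full rows has complexity $j\{2Q+\log(eP/j)\}$. So the conditions hold with $m=r$ and $a=2Q+\log(eP/r)$. In each case, $j=1$ gives the maximum-norm bound.

For selection, Markov's inequality shows that (4) and (6) hold with posterior probability above $1/2$, except on a data event of probability at most $2/(PQ)$. When they hold, a null edge has $N\beta_{pq}^2\le ML\sigma_{0q}^2\le2ML\sigma_q^2$. An edge above the stated threshold has $N\beta_{pq}^2\ge25ML\sigma_{0q}^2>2ML\sigma_q^2$. ∎

### S2.3 Minimax lower bounds

*Proof of Theorem 2.* We use the standard reduction to decoding independent blocks.

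**Step 1: Decoding.** Take disjoint blocks of entries. For block $i$, take $n_i\ge2$ candidate matrices, each supported in one row of that block and with squared Frobenius norm
$$a_i^2=\frac{\log n_i}{2\bar\kappa N}.$$
Let $B_0$ be the sum of independent uniformly chosen candidates, one from each block.

Reveal the choices in all other blocks and subtract their contribution from $Y$. Relative to pure noise, each candidate in block $i$ has a likelihood ratio $\ell_j$ with $\mathbb E\ell_j^2\le e^{N\bar\kappa a_i^2}=n_i^{1/2}$. Hence any decoder is correct in block $i$ with probability at most
$$n_i^{-1}\,\mathbb E\max_j\ell_j\le n_i^{-1}\Big(\sum_j\mathbb E\ell_j^2\Big)^{1/2}\le n_i^{-1/4}\le\frac67.$$
The fraction of wrongly decoded blocks, weighted by $a_i^2$, thus has mean at least $1/7$. It is therefore at least $1/14$ with probability at least $1/14$. This probability averages over $B_0$, so the same bound holds for some fixed $B_0$.

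**Step 2: A code for one row.** For $1\le d\le Q$, form $d$ disjoint cells of $\lfloor Q/d\rfloor$ columns. A word places one entry $\pm d^{-1/2}$ in each cell, so each cell offers $h=2\lfloor Q/d\rfloor$ symbols.

By the binomial Chernoff bound, a uniform word agrees with a given word in more than $3d/4$ cells with probability at most $e^{-d\,\mathrm{kl}(3/4,1/h)}\le h^{-cd}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy. A maximal family of words differing pairwise in at least $d/4$ cells therefore has at least two members and log-cardinality at least $cd\log(eQ/d)$. Its words are unit vectors at squared distance at least $1/2$ from each other.

**Step 3: Parts (a) and (c).** Let $T$ have nonzero row degrees $d_1,\dots,d_r$. Use $r$ blocks of $\lfloor P/r\rfloor$ rows each. A candidate in block $i$ is $a_i$ times a codeword with $d_i$ entries, placed in any one row of the block. Then
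$$\log n_i\ge c\{\log(eP/r)+d_i\log(eQ/d_i)\},\qquad\text{so}\qquad \sum_i\log n_i\ge cH(T).$$

On block $i$, let $\|\cdot\|_{(i)}$ be the largest Euclidean norm of $d_i$ entries from a single row. This is a norm. Candidates in different rows are at distance $a_i$. Candidates in the same row differ in at most $2d_i$ entries, so they are at distance at least $a_i/2$.

Decode by the candidate nearest to $\widetilde B$. An error forces $\|\Delta\|_{(i)}\ge a_i/4$. The sets of entries attaining the norms $\|\Delta\|_{(i)}$ together form a pattern $T'\sim T$. By Step 1, with probability at least $1/14$,
$$\|\Delta_{T'}\|_F^2\ge\frac1{224}\sum_ia_i^2.$$
This proves (a). If all $d_i=Q$, the $a_i$ are equal and at least $r/14$ rows have error at least $a_1/4$. This proves (c).

**Step 4: Part (b).** If $s\le Q$, use $s$ blocks of $\lfloor Q/s\rfloor$ full columns. Otherwise put $j=\lfloor s/Q\rfloor$ and form $j$ blocks of $\lfloor P/j\rfloor$ entries in each column. In both cases there are between $s/2$ and $s$ blocks of equal size.

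The candidates are the signed single entries of a block, so $n_i\ge\max\{2,PQ/s\}$. Decode in the maximum norm. Each wrongly decoded block contains an entry with error at least $a_i/2$. Step 1 gives at least $s/28$ such entries with probability at least $1/14$, which proves (b). ∎

*Proof of Proposition 2.* Here $\|G\|_{\rm op}=2$, and every principal submatrix of order at most $N/4$ has smallest eigenvalue at least $1/2$. Thus (A1) holds. Estimating the first coefficient is the null-location problem studied by Kotekal and Gao (2024). A simple bound suffices for our purpose.

Put $\epsilon=N^{-1/4}$ and $t=N^{-1/6}$. Let the first coefficient be $-\epsilon t$, and let the others be $t\zeta_i/\sqrt N$ with independent $\zeta_i\sim\mathrm{Bernoulli}(\epsilon)$. This vector is $2N^{3/4}$-sparse with probability tending to one.

The observation means $\mu_i=t(\zeta_i-\epsilon)$ are centered and bounded by one. Let $\mu_1'$ be an independent copy of $\mu_1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, the chi-squared divergence from the law under $B_0=0$ is
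$$(\mathbb Ee^{\mu_1\mu_1'})^N-1\le e^{N\epsilon^2t^4}-1\to0.$$
The two hypotheses are therefore asymptotically indistinguishable. Their first coefficients differ by $\epsilon t=N^{1/12}/\sqrt N$, which proves the claim. ∎

### S2.4 Limits of standard shrinkage priors

*Proof of Theorem 3.* Write $\sqrt NB=(\theta,\eta)$, with $\eta\in\mathbb R^{P-1}$. Put $m=s-1$ and $t=\sqrt{\log P}/8$.

**Step 1: The design and the signal.** Among the last $P-1$ coordinates, form $m$ disjoint blocks of size $n=\lfloor(P-1)/m\rfloor$. For large $P$, we have $n\ge P^{3/4}/2$. Let $\zeta$ have one uniformly placed entry with a uniform sign $\pm1$ in each block, independently across blocks. Put $w=\zeta/\sqrt m$ and
$$X_w=\sqrt N\begin{pmatrix}1&w^\top\\0&I\end{pmatrix},\qquad(\theta_0,\eta_0)=(-t\sqrt m,\ t\zeta).$$
The eigenvalues of $G$ are $1$ and $(3\pm\sqrt5)/2$. The data are $y=(y_1,z)$, where $z\mid\zeta\sim N(t\zeta,I)$ and $y_1\sim N(0,1)$ is independent of $(z,\zeta)$.

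Let $\Pi_w$ be the posterior for the design $X_w$. Let $\Pi_0$ be the posterior computed from the same $y$ with the design $\sqrt NI$. Probabilities below refer to the joint law of $(\zeta,y)$.

**Step 2: The posterior $\Pi_0$ does not find $w$.** The chi-squared divergence of the marginal law of $y$ from $N(0,I)$ is
$$\{1+(\cosh t^2-1)/n\}^m-1\to0.$$
By the hypothesis of the theorem, $\Pi_0(\|\eta\|>P^{1/5}\mid y)\to0$ in probability.

With probability tending to one, $\|z\|_\infty\le2\sqrt{\log P}$. On that event,
$$\pi_j:=\mathbb P(\zeta_j\ne0\mid y)=\frac{\cosh(tz_j)}{\sum_l\cosh(tz_l)}\le\frac{P^{1/4}}n\le2P^{-1/2},$$
where the sum runs over the block containing $j$. Outside the blocks, $\pi_j=0$. Since $\sum_j\pi_j=m$, the Cauchy–Schwarz inequality gives, for each fixed $\eta$,
$$\mathbb E\big(|w^\top\eta|\ \big|\ y\big)\le m^{-1/2}\sum_j\pi_j|\eta_j|\le\sqrt2\,P^{-1/4}\|\eta\|.$$
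The measure $\Pi_0(\cdot\mid y)$ depends only on $y$. Fubini's theorem and Markov's inequality now give $\Pi_0(|w^\top\eta|>1\mid y)\to0$ in probability.

**Step 3: Transfer to $\Pi_w$.** Let $f_\eta$ be the density of $\theta$ plus an independent standard normal, under the prior conditional on $\eta$. It is a mixture of centered normal densities with variances at least one. Hence
$$e^{-x^2/2}f_\eta(0)\le f_\eta(x)\le f_\eta(0).$$
The law of $\eta$ under $\Pi_w$ is its law under $\Pi_0$, reweighted in proportion to $f_\eta(y_1-w^\top\eta)/f_\eta(y_1)$. This ratio is always at most $e^{y_1^2/2}$. When $|w^\top\eta|\le1$, it is at least $e^{-(|y_1|+1)^2/2}$. Therefore $\Pi_w(|w^\top\eta|>1\mid y)\to0$ in probability.

Given $\eta$ and the latent variances, the posterior of $\theta$ is $N(a(y_1-w^\top\eta),a)$ for some $a\in[0,1]$. Thus a posterior draw of $\theta$ is bounded in probability, whereas $|\theta_0|=t\sqrt m\to\infty$. With probability tending to one,
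$$|\theta-\theta_0|^2\ge\frac{t^2m}4\ge\frac{s\log P}{512}.$$
This holds on average over $\zeta$, and so it holds along some deterministic sequence of values of $\zeta$. ∎

*Proof of Proposition 1.* With probability tending to one, $\|\varepsilon_1\|^2\le2N$ and $\min_\beta\|y_1-X\beta\|^2\ge N/4$. Work on this event. Let $\mathrm{vol}_P$ be the volume of the unit ball in $\mathbb R^P$. Let $\xi$ be the Laplace rate, so the conditional prior density is $(\xi/2)^Pe^{-\xi\|\beta\|_1}$. Constants may depend on the Gamma hyperparameters.

To bound the posterior denominator from below, restrict the integral to
$$\|\beta-e_1\|\le1,\qquad\sigma\in[1,2],\qquad\lambda_1^2,\lambda_2^2\in[P,2P].$$
On this set, $\|y_1-X\beta\|^2\le6N$, $\xi\asymp\sqrt P$ and $\|\beta\|_1\le2\sqrt P$. The likelihood and the hyperprior mass are each at least $C^{-P}$. The conditional prior density is at least $(\sqrt P/C)^P$. So the denominator is at least $\mathrm{vol}_P(\sqrt P/C)^P$.

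For the numerator, use $\xi\le(\lambda_1+\lambda_2)\max(\sigma^{-1},\sigma^{-2})$ and the Gamma moment bound $\mathbb E(\lambda_1+\lambda_2)^P\le(C\sqrt P)^P$. The integral over $\|\beta-e_1\|\le\epsilon$ is at most
$$\epsilon^P\,\mathrm{vol}_P\,(C\sqrt P)^P\int_0^\infty(\sigma^{-3P}+\sigma^{-4P})e^{-P/(4\sigma^2)}\frac{d\sigma}\sigma\le\epsilon^P\,\mathrm{vol}_P\,(C'\sqrt P)^P.$$
The last step evaluates the two Gamma integrals, each of which is at most $C^P$.

The posterior mass of the ball is thus at most $(C''\epsilon)^P$. This tends to zero for any fixed $\epsilon<1/C''$. ∎
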